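# Meet in the middle for the constant rank unconstrained quadratic 0-1 programming problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of $\langle x,Ax\rangle+\langle c,x\rangle$ over $\{0,1\}^n$, where the data are rational and the symmetric matrix $A$ has rank $r$. This problem is NP-hard for every constant $r\ge1$. Splitting the variables into two halves and applying geometric range searching solves it in about $2^{n/2}$ steps for $r\le 2$ and about $2^{2n/3}$ steps for $r=3$, and the exponent approaches $n$ as $r$ grows.

We show that the dependence of this exponent on the rank can be removed. We give a deterministic algorithm which finds an optimal solution in $2^{n/2}L^{O(r^2)}$ time and space, where $L$ is the length of the input. No assumption is made on the signs of the eigenvalues or on the size of the entries. The algorithm changes the partition of the variables while it increases the precision. A parametric form of the Borsuk–Ulam theorem provides a path of partitions along which the optimal solution is never lost.

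**Keywords:** quadratic 0-1 programming, constant rank matrix, exact algorithm, meet in the middle, Borsuk–Ulam theorem.

**Résumé**

Nous donnons un algorithme déterministe qui minimise exactement une fonction quadratique de $n$ variables 0-1, à coefficients rationnels et de matrice de rang $r\ge 1$, en temps et en espace $2^{n/2}L^{O(r^2)}$, où $L$ désigne la taille des données. La preuve repose sur une version paramétrique du théorème de Borsuk–Ulam.

## 1 Introduction

**Problem statement.** The unconstrained quadratic 0-1 programming problem, QP01, is

$$\min_{x\in\{0,1\}^n} f(x)=\langle x,Ax\rangle+\langle c,x\rangle ,\tag{1}$$

where $A$ is a symmetric $n\times n$ matrix. We assume that $A$ and $c$ are rational, and we write $L\ge n$ for their encoding length and $r\ge1$ for the rank of $A$. Following Çela, Klinz and Meyer [7], we call the problem CR-QP01 when $r$ is constant.

Since Subset Sum can be expressed with $r=1$, a constant rank does not by itself make (1) easy. The polynomial cases found in [7] require in addition that $f$ has negative curvature in sufficiently many sparse directions. We ask how much a constant rank helps when nothing else is assumed. This includes the convex case, and hence the problem of finding a subset sum of $n$ vectors in $\mathbb R^r$ which is closest to a given point.

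**Related results.** Allemand, Fukuda, Liebling and Steiner [3] solved the CR-QP01 in polynomial time for negative semidefinite $A$ and $c=0$. Larger classes are treated in [7]. The continuous relaxation is polynomial for every constant rank (Hladík, Černý and Rada [11]). For the general CR-QP01, a pseudopolynomial algorithm is given in [7]; see Dadush et al. [8] for later work on low-dimensional objectives. Such algorithms are of no help when the numbers have $n$ or more bits.

For matrices of arbitrary rank and integer entries with $o(n)$ bits, the method of Williams [19] takes $O(1.73^n)$ time; see also Abboud and Kumar [1]. The recent minimum weight triangle algorithm of Alman and Vassilevska Williams [4] gives a base below 2 for entries with $O(n)$ bits.

For constant rank and unrestricted entries, the best bounds known to us combine the splitting technique of Horowitz and Sahni [13] with data structures for closest pairs and extreme points [2, 16]. Up to factors polynomial in $L$, they are

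$$2^{\left(1-\frac1{\lceil r/2\rceil+1}+\delta\right)n}\qquad\text{for every }\delta>0,\tag{2}$$

see Section 6. For Subset Sum itself, exponents slightly below $n/2$ have recently been announced [14, 18]. We do not improve on those.

**Our results.** We prove that the Horowitz–Sahni exponent is attained for every constant rank.

**Theorem 1** *For rational data, problem (1) can be solved deterministically in $2^{n/2}L^{O(r^2)}$ time and space. The constant in the exponent is absolute.*

Thus the CR-QP01 takes $2^{n/2}$ time up to a polynomial factor, which improves (2) exponentially for every $r\ge3$. The running time is still $2^{n/2+o(n)}$ for $r=o(\sqrt{n/\log L})$. Linear equations and variables with more than two values can be handled as well (Corollaries 1 and 2).

The starting point of [7] is that optimality under small flips confines a low-dimensional image of the solution. We use optimality under the simultaneous flip of two large disjoint sets. Partition the variables into two sides, and consider the nearly optimal modifications of an optimum $x^*$ on each side. If their images in $\mathbb R^r$ span roughly the same ellipsoid, then each half of $x^*$ determines the approximate image of the other half up to a short list of possibilities. Such a partition depends on $x^*$ and on the precision. We show that suitable partitions form a path in a family of polynomial size, and the algorithm follows all paths at once.

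Several ingredients are borrowed. The short list argument is related to the bound of Danzer and Grünbaum [9] for sets without obtuse angles. Our frames are barycentric spanners in the sense of Awerbuch and Kleinberg [5]. The partitions are parametrized as by Hobby and Rice [12], and the path comes from the homotopy proof of the Borsuk–Ulam theorem [6, 17]. The use of that theorem to compare disjoint sets goes back to Lovász [15]; see Haviv [10] for vectors attached to disjoint sets.

**Organization of the paper.** Section 2 reduces the problem to the task of halving an error. Section 3 describes the algorithm and bounds its running time. Its correctness is proved in Sections 4 and 5. Section 6 contains a comparison with the classical method and two extensions, and Section 7 lists open questions.

## 2 Representation and precision

Let the rows of $A$ with indices in $P$ form a basis of the row space. Then $A=A_{P\cdot}^TA_{PP}^{-1}A_{P\cdot}$. After multiplying $f$ by a positive integer, we may therefore work with

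$$f(x)=\langle Ux,QUx\rangle+\langle c,x\rangle ,\tag{3}$$

where $U\in\mathbb Z^{r\times n}$, $c\in\mathbb Z^n$, and $Q\in\mathbb Z^{r\times r}$ is symmetric. We denote the optimal value by $f^*$. Norms without a subscript are Euclidean or spectral, and logarithms have base 2.

Fix a power of two $M\ge2$ with $\log M=L^{O(1)}$ such that

$$|f(x)|\le M,\qquad \|Uz\|\le M,\qquad \|QUz\|\le M$$

for all $x\in\{0,1\}^n$ and $z\in[-1,1]^n$.

The algorithm rests on the following optimality condition.

**Lemma 1** *Let $x^*$ be optimal, and let $x,x'\in\{0,1\}^n$ differ from $x^*$ in disjoint sets of positions. Then*

$$2\langle U(x-x^*),QU(x'-x^*)\rangle\ \ge\ -(f(x)-f^*)-(f(x')-f^*).$$

**Proof.** The vector $x+x'-x^*$ lies in $\{0,1\}^n$. Its value, which is at least $f^*$, equals $f(x)+f(x')-f^*+2\langle U(x-x^*),QU(x'-x^*)\rangle$. ∎

Sections 3–5 are devoted to the proof of the next statement.

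**Proposition 1** *Suppose that we are given a power of two $\varepsilon\in[1,2M]$ and an integer $\varphi$ with $\varphi\le f^*\le\varphi+\varepsilon$. Then a solution $x$ with $f(x)\le f^*+\varepsilon/2$ can be found in $2^{n/2}L^{O(r^2)}$ time.*

**Proof of Theorem 1.** Start with $\varphi=-M$ and $\varepsilon=2M$. Apply Proposition 1. If $\varepsilon>1$, replace $(\varphi,\varepsilon)$ by $(f(x)-\varepsilon/2,\ \varepsilon/2)$ and repeat. Since $f$ takes integer values, the call with $\varepsilon=1$ returns an optimal solution. ∎

From now on $\varphi$ and $\varepsilon$ are fixed. For the *levels* $j=0,\dots,m$ we put $\varepsilon_j=2^{1-j}M^2$, where $m\ge1$ is determined by $\varepsilon_m=\varepsilon$. A solution $x$ is *$j$-admissible* if

$$f(x)\le\varphi+2\varepsilon_j .$$

It then satisfies $f(x)-f^*\le2\varepsilon_j$, and it is admissible for all smaller $j$ as well. We also use the constants

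$$k=\tfrac12r(r+1)+1,\qquad h=2k+2,\qquad g=h(r+1),\qquad K=200r^2g .$$

## 3 General algorithmic framework

The algorithm stores solutions in product sets, called boxes, on which $f$ is almost separable. Sections 3.1 and 3.2 define these boxes. Section 3.3 introduces the data from which the algorithm learns which boxes to use. The algorithm is stated in Section 3.4, and its running time is bounded in Section 3.5.

### 3.1 Splits and shapes

For a word $s\in\{+,-,0,1\}^n$, let $I$ and $J$ be the sets of positions of the letters $+$ and $-$, and let $R$ be the set of remaining positions. We call $s$ a *split* if

- $|I|\le n/2$, $|J|\le n/2$ and $|R|\le k$, and
- after deleting the positions in $R$, the sign changes at most $k$ times from left to right.

There are $L^{O(k)}$ splits. A solution $x$ is *compatible* with $s$ if $x_i=s_i$ for all $i\in R$. We then write $x=(a,b)$, with *left half* $a\in\{0,1\}^I$ and *right half* $b\in\{0,1\}^J$. In the expressions $Ua$ and $Ub$, the missing coordinates are taken to be zero.

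Positive definite matrices $H$ and $H'$ are *$\gamma$-close* if $\gamma^{-1}H\preceq H'\preceq\gamma H$. A *shape* is an upper triangular $r\times r$ matrix $B$ in which every $B_{ii}$ is an integer power of two, and every $B_{il}$ is an integer multiple of $B_{ii}/(2r)$. When we speak of closeness, a shape $B$ stands for $BB^T$.

**Lemma 2** *Let $H$ be positive definite. At least one shape is 8-close to $H$, and at most $(2r)^{O(r^2)}$ shapes are 128-close to $H$. If $H$ is given by a shape, then the latter can be listed in $(2r)^{O(r^2)}$ arithmetic operations.*

**Proof.** Write $H=TT^T$, with $T$ upper triangular with positive diagonal. A shape $B$ is $\gamma$-close to $H$ if and only if the singular values of $Z=T^{-1}B$ lie in $[\gamma^{-1/2},\gamma^{1/2}]$. The matrix $Z$ is upper triangular, and

$$Z_{ii}=\frac{B_{ii}}{T_{ii}},\qquad Z_{il}=\frac1{T_{ii}}\Big(B_{il}-\sum_{q=i+1}^{l}T_{iq}Z_{ql}\Big)\quad(i<l).$$

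Choose the diagonal of $B$ first, and then fill each column from the bottom to the top. At each step the possible values of $Z_{il}$ form an arithmetic progression with difference $Z_{ii}/(2r)$.

We can thus achieve $1\le Z_{ii}<2$ and $|Z_{il}|\le1/(2r)$ for $i<l$. The singular values then lie in $[1/2,5/2]$, which proves the first claim.

If $B$ is 128-close to $H$, then $1/12\le Z_{ii}\le12$ and $|Z_{il}|\le12$. This leaves $O(r)$ choices for each entry, and the other two claims follow. ∎

### 3.2 Boxes

A *type* is a triple $\tau=(s,j,B)$ consisting of a split, a level and a shape. With it we associate the linear maps

$$\zeta_\tau(y)=\frac{4r}{\varepsilon_j}B^TQy\in\mathbb R^r,\qquad \kappa_\tau(y)=\big(B^{-1}y,\ \zeta_\tau(y)\big)\in\mathbb R^{2r}.$$

The *cell* of a half $a$ is the vector $\lfloor\kappa_\tau(Ua)\rfloor\in\mathbb Z^{2r}$. A *box* of type $\tau$ is a nonempty set $X\times Y$ of solutions compatible with $s$, such that all left halves in $X$ have the same cell and all right halves in $Y$ have the same cell. A box is stored as two lists, and its *size* is $|X|+|Y|$.

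**Lemma 3** *Given a box $X\times Y$ of level $j$, we can find $a_0\in X$ and $b_0\in Y$ by $|X|+|Y|$ evaluations of $f$, such that for all $(a,b)\in X\times Y$*

$$f(a,b_0)\le f(a,b)+\varepsilon_j/2\qquad\text{and}\qquad f(a_0,b)\le f(a,b)+\varepsilon_j/2 .$$

**Proof.** Take any $a'\in X$, and let $b_0$ minimize $f(a',\cdot)$ on $Y$. We have

$$f(a,b_0)-f(a,b)=f(a',b_0)-f(a',b)+2\langle B^{-1}U(a-a'),B^TQU(b_0-b)\rangle .$$

The first difference on the right is nonpositive. The inner product is a sum of $r$ terms, each at most $\varepsilon_j/(4r)$. The choice of $a_0$ is symmetric. ∎

We call $(a,b_0)$ the *completion* of $a$ in this box, and $(a_0,b)$ the completion of $b$.

Two types are *adjacent* if their splits differ in at most $2k$ positions, their levels differ by at most 1, and their shapes are 128-close. By Lemma 2, each type is adjacent to $L^{O(k)}$ types.

**Lemma 4** *Let $\tau$ and $\tau'=(s',j',B')$ be adjacent. The solutions in a box of type $\tau$ which are compatible with $s'$ can be partitioned into $L^{O(k)}$ boxes of type $\tau'$, none of which has larger size than the given box.*

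**Proof.** Group these solutions by their values in the at most $2k$ positions where the splits differ. Each group is a product set with respect to $s'$. A difference of two of its left halves is also a difference of two left halves of the given box, and the same holds for right halves.

The image $y$ of such a difference under $U$ satisfies $\|\kappa_\tau(y)\|\le\sqrt{2r}$. Since $B'^{-1}B$ and $B^{-1}B'$ have norm at most 12, we obtain $\|\kappa_{\tau'}(y)\|\le24\sqrt{2r}$. Hence each side of a group meets only $(2r)^{O(r)}$ cells of type $\tau'$. Sorting both sides by cells gives the partition. ∎

### 3.3 Frames and menus

Let $\mathcal S$ be the family of all sets $S$ which satisfy $I\subseteq S\subseteq I\cup R$ or $J\subseteq S\subseteq J\cup R$ for some split. A *subcube* with *free set* $S\in\mathcal S$ consists of all 0-1 vectors with prescribed values outside $S$. Since $|\mathcal S|=L^{O(k)}$ and $|S|\ge n/2-k$, there are $2^{n/2}L^{O(k)}$ subcubes.

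For each subcube $C$ and each level $j$, the algorithm keeps a *frame* $F=F(C,j)$. It consists of an origin $o_F\in\mathbb Z^r$ and a nonsingular matrix $V_F$ with columns $v_{F,1},\dots,v_{F,r}$. Initially $o_F$ is undefined and $V_F=(\varepsilon_j/M)\,\mathrm{Id}$. We put $G_F=V_FV_F^T$.

A $j$-admissible solution $x\in C$ is *offered* to $F$ as follows. If $o_F$ is undefined, set $o_F=Ux$. Otherwise write $Ux-o_F=\sum_i\xi_iv_{F,i}$. If $|\xi_i|>2$ for some $i$, replace one such column $v_{F,i}$ by $Ux-o_F$.

**Lemma 5** *The frames have the following properties.*

*(i) If $o_F$ is defined, then it is the image under $U$ of a $j$-admissible member of $C$. For each $i$, either $o_F+v_{F,i}$ is also such an image, or $\|v_{F,i}\|=\varepsilon_j/M$.*

*(ii) If the offer of $x$ does not change $F$, then $Ux-o_F\in V_F[-2,2]^r$.*

*(iii) Each frame changes at most $1+r\log(2M^2)$ times. At level 0 we always have $V_F=2M\,\mathrm{Id}$.*

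*(iv) The ratio of any two eigenvalues of any of the matrices $G_F$ is at most $(4rM^4)^r$.*

**Proof.** Properties (i) and (ii) follow from the definition. All columns have norm at most $2M$. Initially $|\det V_F|\ge M^{-r}$, and each replacement more than doubles $|\det V_F|$. Hadamard's inequality now bounds the number of changes. At level 0 we have $|\xi_i|\le1/2$, so no column is ever replaced. Finally, all singular values of $V_F$ lie between $M^{-r}(2M\sqrt r)^{1-r}$ and $2M\sqrt r$, which gives (iv). ∎

Fix a split and a level $j$. A left half $a$ *sees* the frame $F(C,j')$ if $j'\in\{j-1,j\}$, the free set $S$ of $C$ satisfies $J\subseteq S\subseteq J\cup R$, and $C$ contains the solutions $(a,b)$, $b\in\{0,1\}^J$. For right halves the roles of $I$ and $J$ are exchanged. A family of frames seen by a half is *nested* if its free sets form a chain. Such a family has at most $h$ members.

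Let $\ell=\lceil\log(h(4rM^4)^r)\rceil$. The *menu* of a half consists of all shapes which are 24-close to a matrix

$$\sum_{F\in\mathcal F}2^{-e_F}G_F,\qquad e_F\in\{0,\dots,\ell\},\tag{4}$$

where $\mathcal F$ is a nonempty nested family of frames seen by this half. There are at most $k!\,(\ell+2)^h$ such matrices. By Lemma 2, the sizes of all menus are at all times bounded by a number $\mu=L^{O(k)}$. Membership in a menu can be tested in $L^{O(k)}$ time.

**Lemma 6** *Let $H=\sum_{F\in\mathcal F}\lambda_FG_F$ be a convex combination over a nested family seen by a half. Then every shape which is 8-close to $H$ belongs to the menu of this half.*

**Proof.** Round each $\lambda_F$ up to a number of the form $2^{-e_F}$ with $e_F\in\{0,\dots,\ell\}$. The rounded value is at most $2\lambda_F+2^{-\ell}$. By Lemma 5(iv) we have $\sum_F2^{-\ell}G_F\preceq H$. Hence the matrix (4) lies between $H$ and $3H$. ∎

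### 3.4 The algorithm

Let $\Theta$ be the set of points of $\frac1r\mathbb Z^r$ with norm at most $31rg$. Note that $|\Theta|=(2r)^{O(r)}$. Put

$$N_1=1+|\mathcal S|(m+1)\big(1+r\log(2M^2)\big),\qquad N_2=(m+1)\,\mu\cdot(\text{number of splits}).$$

**Algorithm $\mathcal M$**

Initialize the frames, and perform $N_1$ *phases*. The frames are kept from one phase to the next, but the boxes are not.

At the start of a phase, do the following for every split $s$: partition the set of all solutions compatible with $s$ into boxes of type $(s,0,2M\,\mathrm{Id})$, one for each pair of cells that occurs. Then perform $N_2$ *rounds*, each consisting of three steps.

1. *Transfer.* Replace every box by the boxes which Lemma 4 yields for all adjacent types. Merge boxes with the same type and the same two cells, by taking the union of their left sides and the union of their right sides.

2. *Complete.* In every box, compute the completions of all halves. Offer each completion $x$ to every frame $F(C,j')$ such that $x\in C$ and $x$ is $j'$-admissible.

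3. *Prune.* For every type $\tau=(s,j,B)$ and every left or right half $a$ which occurs in a box of this type, consider the boxes of type $\tau$ containing $a$. If $B$ is in the menu of $a$, and $a$ has a $j$-admissible completion in one of these boxes, do the following for each $\theta\in\Theta$:
   - among these $j$-admissible completions, select one, $\tilde x$, which minimizes $\langle\theta,\zeta_\tau(U\tilde x)\rangle$;
   - mark $a$ in each of the boxes in which its completion $x$ satisfies $\|\kappa_\tau(U(x-\tilde x))\|_\infty\le K$.

   When all marks are set, delete the unmarked halves from each box, and discard the boxes with an empty side.

At the end, return the best completion that has been computed.

### 3.5 Running time

**Proposition 2** *Algorithm $\mathcal M$ runs in $2^{n/2}L^{O(r^2)}$ time.*

**Proof.** For the initial types we have $\kappa_\tau(y)=(y/(2M),\,4rQy/M)$, so only $(2r)^{O(r)}$ cells occur. The initial boxes therefore have total size $2^{n/2}L^{O(k)}$.

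After Step 1, the boxes of a fixed type which contain a given half have distinct cells on their other side. Consequently, for each $\theta$, this half is marked in at most $(2K+1)^{2r}$ of them. For a fixed split and level, it thus remains in at most $\mu|\Theta|(2K+1)^{2r}=L^{O(k)}$ boxes. Each split has at most $2\cdot2^{n/2}$ halves. So the total size after Step 3 is $2^{n/2}L^{O(k)}$, whatever it was before.

Step 1 increases the total size by a factor $L^{O(k)}$. With sorting and search trees, all three steps take $L^{O(k)}$ operations per list entry. Every shape which occurs is 128-close to an initial shape or to a member of a menu. By the bounds in the proof of Lemma 5, all numbers therefore have $L^{O(1)}$ bits. Finally, $N_1N_2=L^{O(k)}$ and $k=O(r^2)$. ∎

## 4 Balanced types preserve the optimal solution

Fix an optimal solution $x^*$. It lies in the subcubes of exactly $|\mathcal S|(m+1)$ frames. By Lemma 5(iii) and the choice of $N_1$, there is a phase during which none of these frames changes. We fix such a phase for this section and the next, and call it the *quiet phase*.

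A type $(s,j,B)$ is *balanced* if $x^*=(a^*,b^*)$ is compatible with $s$, and $B$ is 8-close to a matrix $H$ with two representations as a convex combination,

$$H=\sum_{F\in\mathcal F}\lambda_FG_F=\sum_{F\in\mathcal F'}\lambda'_FG_F ,\tag{5}$$

where $\mathcal F$ is a nested family seen by $b^*$, and $\mathcal F'$ is a nested family seen by $a^*$. The subcubes of all these frames contain $x^*$, so the set of balanced types is constant during the quiet phase.

**Proposition 3** *Suppose that, after Step 1 of a round of the quiet phase, $x^*$ lies in a box of balanced type. Then it still lies in this box after Step 3.*

**Proof.** Let the type be $\tau=(s,j,B)$, and write $\zeta=\zeta_\tau$. By symmetry it suffices to show that $a^*$ is marked in the box. By Lemma 6, $B$ belongs to the menu of $a^*$.

Let $\hat x=(a^*,b_0)$ and $\check x=(a_0,b^*)$ be the completions of $a^*$ and $b^*$ in the box. By Lemma 3, their values are at most $f^*+\varepsilon_j/2\le\varphi+2\varepsilon_j$, so both are $j$-admissible. By the definition of a box,

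$$\|\zeta(U(\hat x-x^*))\|\le\sqrt r,\qquad\|B^{-1}U(\check x-x^*)\|\le\sqrt r.\tag{6}$$

Moreover, $H\preceq8BB^T$ implies

$$\sqrt{\lambda_F}\,\|B^{-1}V_F\|\le3\quad(F\in\mathcal F),\qquad\sqrt{\lambda'_F}\,\|B^{-1}V_F\|\le3\quad(F\in\mathcal F').\tag{7}$$

*Construction of a direction.* The solution $\check x$ has been offered to every $F\in\mathcal F$ without changing it. Hence $o_F$ is defined, and $U\check x-o_F\in V_F[-2,2]^r$. Put $v_{F,0}=0$ and

$$p_{F,i}=o_F+v_{F,i}-Ux^*\quad(i=0,\dots,r),\qquad p=\sum_{F\in\mathcal F}\sqrt{\lambda_F}\sum_{i=0}^rp_{F,i}.$$

Then $p_{F,i}\in V_F[-3,3]^r+U(\check x-x^*)$. By (6) and (7), we get $\sqrt{\lambda_F}\|B^{-1}p_{F,i}\|\le10\sqrt r$. The sum defining $p$ has at most $g$ terms. Therefore the vector $\theta^*=3\sqrt r\,B^{-1}p$ has norm at most $30rg$, and there is a $\theta\in\Theta$ with $\|\theta-\theta^*\|\le1/2$.

*This direction exposes $x^*$.* Let $x$ be any $j$-admissible solution which agrees with $x^*$ outside $J$, and let $\Delta=U(x-x^*)$. We claim that

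$$\tfrac12\|\zeta(\Delta)\|\le\langle\theta,\zeta(\Delta)\rangle+60r^{3/2}g.\tag{8}$$

Let $F\in\mathcal F$. Its free set is disjoint from $J$, and its level is $j$ or $j-1$. If $o_F+v_{F,i}$ is the image of an admissible member of its subcube, then Lemma 1 gives

$$\langle p_{F,i},Q\Delta\rangle\ge-\tfrac12(4\varepsilon_j+2\varepsilon_j)=-3\varepsilon_j .$$

This applies in particular to $i=0$. In the remaining case of Lemma 5(i) we have $\|v_{F,i}\|\le2\varepsilon_j/M$, and so $|\langle v_{F,i},Q\Delta\rangle|\le2\varepsilon_j$. In both cases

$$\alpha_{F,i}:=\langle p_{F,i},Q\Delta\rangle+5\varepsilon_j\ge0 .$$

The $i$-th coordinate of $V_F^TQ\Delta$ is $\alpha_{F,i}-\alpha_{F,0}$. By nonnegativity, $\|V_F^TQ\Delta\|\le\sqrt r\sum_{i=0}^r\alpha_{F,i}$. Using $BB^T\preceq8H$ and the first representation in (5), we obtain

$$\|B^TQ\Delta\|\le3\sum_{F\in\mathcal F}\sqrt{\lambda_F}\,\|V_F^TQ\Delta\|\le3\sqrt r\,\big(\langle p,Q\Delta\rangle+5g\varepsilon_j\big).$$

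Now $\langle p,Q\Delta\rangle=\langle B^{-1}p,B^TQ\Delta\rangle$. Multiplication by $4r/\varepsilon_j$ thus yields $\|\zeta(\Delta)\|\le\langle\theta^*,\zeta(\Delta)\rangle+60r^{3/2}g$. Since $\|\theta-\theta^*\|\le1/2$, this proves (8).

*The half $a^*$ is marked.* Let $\tilde x$ be the completion of $a^*$ which Step 3 selects for $\theta$, and let $\Delta=U(\tilde x-x^*)$. Since $\hat x$ was a candidate, (6) gives

$$\langle\theta,\zeta(\Delta)\rangle\le\langle\theta,\zeta(U(\hat x-x^*))\rangle\le31r^{3/2}g .$$

By (8) we have $\|\zeta(\Delta)\|\le182r^{3/2}g$. Together with (6), this shows that $\|\zeta(U(\hat x-\tilde x))\|\le K$.

For the other $r$ coordinates of $\kappa_\tau$ we use the second representation in (5). Choose $F\in\mathcal F'$ with $\lambda'_F\ge1/h$. Both $\hat x$ and $\tilde x$ have been offered to $F$ without changing it. Hence $U(\hat x-\tilde x)\in V_F[-4,4]^r$, and (7) gives

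$$\|B^{-1}U(\hat x-\tilde x)\|\le12\sqrt{hr}\le K .$$

Thus $\|\kappa_\tau(U(\hat x-\tilde x))\|_\infty\le K$, as required. ∎

## 5 A path of balanced types

It remains to show that balanced types exist, and that the algorithm can move through them from the first level to the last.

**Proposition 4** *In the quiet phase there are balanced types $\tau_0,\dots,\tau_q$, with $1\le q\le N_2$, such that consecutive types are adjacent, $\tau_0$ has the form $(s,0,2M\,\mathrm{Id})$, and $\tau_q$ has level $m$.*

### 5.1 A parametric Borsuk–Ulam theorem

The following fact is contained in the homotopy proof of the Borsuk–Ulam theorem; see Bárány [6] and Matoušek [17, Section 2.2]. We include the argument. Let $\mathbb S^k$ be the unit sphere in $\mathbb R^{k+1}$.

**Lemma 7** *Let $\Phi:\mathbb S^k\times[0,m]\to\mathbb R^k$ be continuous, with $\Phi(-z,t)=-\Phi(z,t)$. For every $\eta>0$ there is a finite sequence of zeros of $\Phi$ which starts at $t=0$, ends at $t=m$, and has steps of length less than $\eta$.*

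**Proof.** Identify $\mathbb S^k$ radially with the boundary of the cross-polytope. Take a linear surjection $\Pi:\mathbb R^{k+1}\to\mathbb R^k$, and extend $\Phi$ to $-1\le t\le0$ by $\Phi(z,t)=(1+t)\Phi(z,0)-t\,\Pi z$.

Let $\rho>0$. Choose a fine triangulation of $\mathbb S^k\times[-1,m]$ which is invariant under $\nu(z,t)=(-z,t)$, and interpolate $\Phi$ affinely on each simplex. At $t=-1$, replace $\Pi$ by a nearby linear surjection whose kernel passes through the interiors of two $k$-simplices. Then perturb the values at the vertices slightly and generically, keeping opposite values at opposite vertices. We obtain a piecewise affine map $\Psi$ with $\Psi\circ\nu=-\Psi$ and $\|\Psi-\Phi\|<\rho$. It has no zero on a simplex of dimension less than $k$, and it has exactly two zeros with $t=-1$.

In each $(k+1)$-simplex, the zero set of $\Psi$ is either empty or a segment joining interior points of two facets. The whole zero set is therefore a disjoint union of cycles and of paths with endpoints at $t=-1$ or $t=m$. A path joining the two zeros at $t=-1$ would be mapped to itself by $\nu$. It would then contain a fixed point of $\nu$, which is impossible. Hence some path reaches $t=m$ from $t=-1$. Its part after the last visit to $t=0$ lies in $\mathbb S^k\times[0,m]$, and $\|\Phi\|<\rho$ holds on this part.

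By compactness, if $\rho$ is small enough, then every point of $\mathbb S^k\times[0,m]$ with $\|\Phi\|<\rho$ is within distance $\eta/3$ of a zero of $\Phi$ in this set. The same holds for each of the sets $\mathbb S^k\times\{0\}$ and $\mathbb S^k\times\{m\}$. Choose points along the path with steps shorter than $\eta/3$, and replace them by such zeros. ∎

### 5.2 Construction of the path

**Proof of Proposition 4.** For $z=(z_0,\dots,z_k)\in\mathbb S^k$, cut $[0,n]$ into consecutive intervals of lengths $nz_0^2,\dots,nz_k^2$. Consider the step function which equals the sign of $z_l$ on the $l$-th interval, and let $w_i(z)$ be its integral over $[i-1,i]$. The map $w:\mathbb S^k\to[-1,1]^n$ is continuous and odd. At most $k$ of its coordinates differ from $\pm1$, and the others change sign at most $k$ times.

For $S\in\mathcal S$, let $G(S,j)$ be the matrix $G_F$ of the frame of level $j$ whose subcube has free set $S$ and contains $x^*$. For all other sets $S$, put $G(S,j)=\mathrm{Id}$. For $w\in[-1,1]^n$ and $t\in[0,m]$ define

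$$H(w,t)=\int_0^1G\big(\{i:w_i>\sigma\},\ \lfloor t+\sigma\rfloor\big)\,d\sigma .\tag{9}$$

This matrix is positive definite. It depends continuously on $(w,t)$, because the integrands for $(w,t)$ and $(w',t')$ are bounded and differ on a set of measure at most $\|w-w'\|_1+|t-t'|$. Now let

$$\Phi(z,t)=\Big(H(w(z),t)-H(-w(z),t),\ \ \sum_{i=1}^nw_i(z)\Big).$$

This map is odd in $z$. Its values consist of a symmetric $r\times r$ matrix and a number, so they lie in a space of dimension $k$.

*Every zero gives a balanced type.* Suppose that $\Phi(z,t)=0$, and let $w=w(z)$. Put $s_i=+$ if $w_i=1$, put $s_i=-$ if $w_i=-1$, and put $s_i=x_i^*$ otherwise. From $\sum_iw_i=0$ we get $\big||I|-|J|\big|\le|R|$, and hence $|I|,|J|\le n/2$. So $s$ is a split, and $x^*=(a^*,b^*)$ is compatible with it.

Let $j=\lceil t\rceil$. For $0<\sigma<1$, the sets $\{i:w_i>\sigma\}$ form a chain between $I$ and $I\cup R$, and $\lfloor t+\sigma\rfloor\in\{j-1,j\}$. Thus (9) expresses $H(w,t)$ as a convex combination over a nested family seen by $b^*$. In the same way, $H(-w,t)$ is a convex combination over a nested family seen by $a^*$. These two matrices are equal. By Lemma 2 there is a shape $B$ which is 8-close to them, and then $(s,j,B)$ is balanced. For $t=0$, Lemma 5(iii) gives $H(w,0)=4M^2\,\mathrm{Id}$, and we choose $B=2M\,\mathrm{Id}$.

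*Nearby zeros give adjacent types.* By uniform continuity there is an $\eta>0$ with the following property. For any two points $(z,t)$ and $(z',t')$ at distance less than $\eta$, we have $|t-t'|<1$ and $\|w(z)-w(z')\|_\infty<1$, and the matrices $H(w(z),t)$ and $H(w(z'),t')$ are 2-close.

If both points are zeros, then their splits can differ only in positions where $w(z)$ or $w(z')$ is not $\pm1$. There are at most $2k$ such positions. Their levels differ by at most 1, and their shapes are close with the factor $8\cdot2\cdot8=128$.

Lemma 7 now yields a sequence of adjacent balanced types with the required ends. After removing loops, no type is repeated. By Lemma 6, the shape of a balanced type is in the menu of $a^*$, so there are at most $N_2$ balanced types. Hence $q\le N_2$, and $q\ge1$ because $m\ge1$. ∎

### 5.3 Correctness of the algorithm

**Proof of Proposition 1.** At the start of the quiet phase, $x^*$ lies in a box of type $\tau_0$. Suppose that it lies in a box of type $\tau_{i-1}$ at the start of round $i\le q$. The type $\tau_i$ is adjacent to $\tau_{i-1}$, and $x^*$ is compatible with its split. So Step 1 puts $x^*$ into a box of type $\tau_i$. By Proposition 3, it is still there at the end of the round.

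In round $q$, the solution $x^*$ therefore lies in a box of level $m$. By Lemma 3, Step 2 computes a completion of value at most $f^*+\varepsilon_m/2=f^*+\varepsilon/2$. The running time is given by Proposition 2. ∎

This also completes the proof of Theorem 1.

## 6 Comparison with the method of Horowitz and Sahni

### 6.1 A fixed partition

The classical method fixes one partition of the variables and writes

$$f(a,b)=f(a,0)+\big\langle(2QUa,\,1),\ (Ub,\,f(0,b))\big\rangle .$$

For each of about $N=2^{n/2}$ left halves, it must then minimize a linear function over about $N$ points in $\mathbb R^{r+1}$. With $d=\lceil r/2\rceil$, the data structures of [16] do this in $N^{2d/(d+1)+\delta}$ operations altogether, which gives (2). The coefficients of $n$ in the exponent compare as follows, with $\delta$ omitted.

| rank $r$ | 1, 2 | 3, 4 | 5, 6 | 7, 8 | large constant |
|---|---|---|---|---|---|
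| fixed partition | 1/2 | 2/3 | 3/4 | 4/5 | close to 1 |
| Theorem 1 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |

Algorithm $\mathcal M$ does not solve this geometric problem for two arbitrary lists. It depends on being able to move single variables from one side to the other.

### 6.2 Two extensions

Like the classical method, ours extends to equations and to larger domains.

**Corollary 1** *The bound of Theorem 1 remains valid if any number of rational linear equations is added to (1), with $L$ including their encoding length.*

**Proof.** Write the equations as $Wx=e$ with integer data. Let $\beta$ be an integer of polynomial length which exceeds $\|Wx-e\|_\infty$ for all $x\in\{0,1\}^n$. On $\{0,1\}^n$, the system is equivalent to $\sum_i\beta^i(Wx-e)_i=0$. Add $2M+1$ times the square of this sum to (3). The rank grows by at most 1. If the system has a 0-1 solution, then the minimizers of the new function are exactly the constrained optima. ∎

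**Corollary 2** *Let $Q$ be a rational symmetric $r\times r$ matrix, and let $n$ nonempty lists be given, each containing at most $D$ pairs $(u,\gamma)\in\mathbb Q^r\times\mathbb Q$. A choice of one pair $(u_i,\gamma_i)$ from each list which minimizes*

$$\Big\langle\sum_iu_i,\ Q\sum_iu_i\Big\rangle+\sum_i\gamma_i$$

*can be found in $D^{n/2}L^{O(r^2)}$ time, where $L$ is the length of the input.*

**Proof.** We may assume that $D\le L$ and that the data are integral. Let $x_i$ range over the $i$-th list. Read $Ux$ as the sum of the chosen vectors, and $U(x-x')$ as $Ux-Ux'$. Choose $M$ to bound $|f|$, these differences, and their images under $Q$.

Lemma 1 remains valid, with the solution that carries both modifications in place of $x+x'-x^*$. In a split, the positions in $R$ now carry list entries. There are still $L^{O(k)}$ splits, each with at most $2D^{n/2}$ halves. There are at most $D^{n/2+k}$ subcubes for each free set, and at most $D^{2k}$ groups in Lemma 4. No other part of the proof refers to the domain of the variables. ∎

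For example, take a constant number $n$ of lists, each with $D$ points in $\mathbb Q^r$ whose coordinates have $(\log D)^{O(1)}$ bits. A sum of one point from each list which is closest to a given target of the same precision can be found in $D^{n/2+O(r^2)}$ time.

## 7 Conclusions

The CR-QP01 with rational data can be solved in $2^{n/2}$ time up to a polynomial factor, whatever the curvature of the objective function. The result is theoretical: the algorithm needs exponential space, and its polynomial factor is large.

We leave three questions open.

- Can the exponent be lowered below $n/2$ for every constant rank, as has been announced for Subset Sum?
- The term $r^2$ arises because (5) equates two symmetric matrices. Does a running time of $2^{n/2+o(n)}$ extend to ranks well beyond $\sqrt n$?
- Can the space be reduced to about $2^{n/4}$, as it can for Subset Sum?
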